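# The Price of Non-obvious Manipulability with Bounded Values in the Additively Separable Group Activity Selection Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the additively separable Group Activity Selection Problem, $n\ge2$ agents are assigned to $m\ge2$ activities on the basis of their declared preferences for activities and weights for one another. Fomenko and Varricchio proved that, for non-negative or arbitrary real values, maximizing welfare is non-obviously manipulable (NOM). Their argument needs the other agents to be able to outbid any lie. We determine how much welfare survives if the mechanism must remain NOM under every choice of agent-specific bounds on the values.

For non-negative values, the best approximation ratio is exactly $\min\{m,n\}$ for deterministic mechanisms and exactly $2-1/\min\{m,n\}$ for randomized ones. For binary preferences, non-negative weights and $n$ large in terms of $m$, the best deterministic ratio lies between $\sqrt m$ and $\sqrt m+1$. These upper bounds are attained in polynomial time. If preferences or weights can be negative, no bounded ratio is possible. If values are non-negative and the bounds are known to the designer, the best deterministic ratio under the worst bounds lies between $2$ and $2+1/(n-1)$.

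Finally, for binary preferences, non-negative weights and $n\ge 2m$, we show that deterministic strategyproof mechanisms have ratio at least $m$. This closes the gap between $\Omega(\sqrt m)$ and $m$ left by Flammini and Varricchio.

## 1 Introduction

In the *Group Activity Selection Problem* [5], agents care both about what they do and about who does it with them. In its *additively separable* version (AS-GASP) [4], an agent adds her preference for her activity to her weights for the other participants. When these numbers are private, a mechanism has to obtain high social welfare from reports that may be strategic.

Two incentive requirements give opposite answers for non-negative values. No deterministic *strategyproof* (SP) mechanism has a bounded approximation ratio [7]. *Non-obvious manipulability* (NOM) [9] only forbids lies that improve an agent's best or worst case, and Fomenko and Varricchio [8] show that every optimal mechanism satisfies it. They also give polynomial-time NOM mechanisms, with ratio $2-1/m$ for non-negative values and $n^2$ when weights may be negative.

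The worst cases in [8] arise when the other agents answer a lie with values larger than anything it contains. An agent who knows some bound on the others' values, however generous, can disregard these answers.

**Example 1.** There are two agents, and values are non-negative. Agent 1 values activity $a_1$ and agent 2 at $1$ each, and knows that the values of agent 2 are at most $10$. If she is truthful, an optimal mechanism gives her utility $1$ when agent 2 declares $10$ for $a_2$ and nothing else. If she multiplies her values by $100$, she always obtains utility $2$.

We ask how far the results of [8] can be strengthened to rule out such lies. We call a mechanism *robustly NOM* if it stays NOM whatever caps are placed on the values of the individual agents. This requirement lies between NOM and SP.

**Our Contribution.** Table 1 summarizes the results. The lower bounds for robust NOM share one cause: a $\rho$-approximation of the *total* welfare must give *each* agent who can scale her report a $1/\rho$ fraction of her ideal utility (Lemma 1). None of our lower bounds uses a complexity assumption.

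| Preferences, weights | NOM | Robust NOM | SP |
|---|---|---|---|
| $\mathbb R_0^+,\ \mathbb R_0^+$ | $1$ [8] | $k$ (Thm. 1) | unbounded [7] |
| same, randomized | $1$ [8] | $2-1/k$ (Thm. 2) | $\ge 2-1/k$ (Thm. 2) |
| $\mathbb R_0^+,\ \{0,1\}$ | $1+\varepsilon$ (Thm. 6) | $k$ (Thm. 1) | $\ge k$ (Thm. 1) |
| $\{0,1\},\ \mathbb R_0^+$ | $1+\varepsilon$ (Thm. 6) | in $[\sqrt m,\sqrt m+1)$ (Thm. 3) | $m$ (Thm. 7 and [7]) |
| either one is $\mathbb R$ | $1$ [8] or $1+\varepsilon$ (Thm. 6) | unbounded (Thm. 4) | unbounded |

*Table 1: Best approximation ratios, with $k=\min\{m,n\}$ and $\varepsilon>0$ arbitrary. Mechanisms are deterministic except in the second row. In the fourth row, our upper bounds need $n\ge3$, the lower bound $\sqrt m$ needs $n\ge m+\binom{m}{\lceil\sqrt m\rceil}$, and the lower bound $m$ needs $n\ge2m$.*

Part of the loss remains even if the designer knows the caps and asks only for ordinary NOM. For non-negative values, some caps exclude every deterministic ratio below $2$ by any prescribed margin, including the ratio $2-1/m$ of [8], while $2+1/(n-1)$ is always achievable (Theorem 5).

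**Related Work.** Bilò et al. [4] introduced the AS-GASP and obtained the ratio $2-1/m$ by comparing two assignments: everybody together, and everybody at her favourite activity. Flammini and Varricchio [7] studied SP mechanisms. For binary preferences they gave a deterministic $m$-approximation, a matching lower bound for anonymous mechanisms, and a general lower bound of $\Omega(\sqrt m)$. Theorem 7 removes the anonymity assumption, and Theorem 3 shows that $\sqrt m$ is the correct order for robust NOM. They also proved a randomized lower bound of $2-2/(m+1)$, and gave a randomized $(2-1/m)$-approximation for the variant with copyable activities.

For hedonic games, Ferraioli, Fomenko and Varricchio [6] observe that NOM need not survive a restriction of the domain. They study ranges common to all agents, whereas our lower bounds rely on unequal caps.

We borrow several ideas. The procedure in Section 3.1 is the one-shot best-response algorithm of Anshelevich and Sekar [1], who use it to compute approximate equilibria. The instance in Theorem 1 is essentially their price-of-stability example. Our worst-case guarantees are analogous to the self-maximizing shares of Babaioff and Feige [3]. Reserving special profiles to fix an agent's best and worst cases is a technique of Archbold, de Keijzer and Ventre [2].

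## 2 Preliminaries

### 2.1 The AS-GASP

Let $N=\{1,\dots,n\}$ be the agents and $A=\{a_1,\dots,a_m\}$ the activities, with $n,m\ge2$. Write $N_{-i}=N\setminus\{i\}$. A *valuation* $v_i=(p_i,w_i)$ consists of preferences $p_i:A\to\mathcal P$ and weights $w_i:N_{-i}\to\mathcal W$, where $\mathcal P,\mathcal W\in\{\mathbb R,\mathbb R_0^+,\{0,1\}\}$. Let $w_i(C)=\sum_{j\in C}w_i(j)$.

An *assignment* $\mathbf z$ sends each agent to an activity in $A$ or to the *void activity*, where she is alone and has utility $0$. If $z_i\in A$, her utility is
$$v_i(\mathbf z)=p_i(z_i)+w_i(\{j\ne i:z_j=z_i\}).$$
Her *ideal utility* is $\bar u(v_i)=\max_{\mathbf z}v_i(\mathbf z)\ge 0$. For non-negative values it equals $\max_ap_i(a)+w_i(N_{-i})$.

### 2.2 Mechanism Design Framework

Each agent declares a valuation $d_i$, and a mechanism $\mathcal M$ maps the profile $\mathbf d$ to an assignment. Let $\mathsf{SW}(\mathbf z)=\sum_id_i(\mathbf z)$, and let $\mathsf{opt}$ be its maximum. For $\rho\ge1$, the mechanism is *$\rho$-approximate* if $\mathsf{SW}(\mathcal M(\mathbf d))\ge\mathsf{opt}/\rho$ for all $\mathbf d$. Mechanisms are deterministic unless stated otherwise. For randomized ones, utilities and welfare are taken in expectation.

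A mechanism is SP if $v_i(\mathcal M(v_i,\mathbf d_{-i}))\ge v_i(\mathcal M(d_i,\mathbf d_{-i}))$ for all $i,v_i,d_i,\mathbf d_{-i}$.

**Definition 1** (NOM [9])**.** A mechanism is *NOM on* $D=D_1\times\dots\times D_n$ if, for all $i$ and $v_i,d_i\in D_i$, with $\mathbf d_{-i}$ ranging over $D_{-i}$:

1. $\sup v_i(\mathcal M(v_i,\mathbf d_{-i}))\ge\sup v_i(\mathcal M(d_i,\mathbf d_{-i}))$;
2. $\inf v_i(\mathcal M(v_i,\mathbf d_{-i}))\ge\inf v_i(\mathcal M(d_i,\mathbf d_{-i}))$.

It is *NOM* if this holds when $D$ contains all profiles.

For *caps* $\mathbf K\in[1,\infty)^n$, let $D(\mathbf K)$ contain the profiles in which every preference and weight of each agent $j$ has absolute value at most $K_j$.

**Definition 2.** A mechanism is *robustly NOM* if it is NOM on $D(\mathbf K)$ for every $\mathbf K$.

SP clearly implies robust NOM. Letting all caps tend to infinity shows that robust NOM implies NOM. The two coincide when $\mathcal P=\mathcal W=\{0,1\}$, so we do not consider that case.

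**Useful Notation.** In all constructions, unspecified values are $0$. An agent's *favourite* is the first activity maximizing her preference. She is *single-minded on* $a$ if she values $a$ at $1$ and everything else at $0$. Zero and single-minded declarations respect all caps.

To verify Condition 1, we exhibit a profile at which the truthful agent obtains $\bar u(v_i)$. To verify Condition 2, we exhibit a number $s$ such that truth always yields at least $s$, while each declaration yields at most $s$ against some admissible $\mathbf d_{-i}$.

## 3 Approximation and Robust NOM

### 3.1 Guarantees for a Fixed Agent

Call $v_i$ *scalable* if $\lambda v_i$ is an admissible valuation for all $\lambda\ge1$. This holds whenever the binary component of $v_i$, if there is one, is zero.

**Lemma 1.** *Let $\mathcal M$ be a possibly randomized, robustly NOM, $\rho$-approximate mechanism. If $v_i$ is scalable, then $v_i(\mathcal M(v_i,\mathbf d_{-i}))\ge\bar u(v_i)/\rho$ for every $\mathbf d_{-i}$.*

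*Proof.* Choose $K\ge1$ bounding the absolute values in $\mathbf d_{-i}$, and let $B=n^2K$. Take any $\mathbf d'_{-i}$ respecting the cap $K$. In every assignment, the total declared utility of $N_{-i}$ lies in $[-B,B]$. At the profile $(\lambda v_i,\mathbf d'_{-i})$ we therefore have $\mathsf{opt}\ge\lambda\bar u(v_i)-B$, and so
$$\lambda\, v_i(\mathcal M(\lambda v_i,\mathbf d'_{-i}))+B\ \ge\ \frac{\lambda\bar u(v_i)-B}{\rho}.$$
Thus declaring $\lambda v_i$ secures at least $\bar u(v_i)/\rho-2B/\lambda$ against every such $\mathbf d'_{-i}$.

Give the other agents cap $K$, and give $i$ a cap that admits $\lambda v_i$. By Condition 2, truth secures the same amount, in particular against $\mathbf d_{-i}$. Now let $\lambda\to\infty$. ∎

Our deterministic mechanisms use the following procedure from [1], for non-negative declarations and a non-empty set $S\subseteq A$.

**OneShot$(S)$.** Put all agents on the first activity of $S$. While some agent on that activity can strictly increase her declared utility by switching to another activity of $S$, take the first such agent and move her to the first activity of $S$ that maximizes her utility.

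Each agent moves at most once, so the running time is polynomial.

**Lemma 2.** *Let $\mathbf z$ be the output of OneShot$(S)$. For each agent $i$ with $d_i=(p_i,w_i)$, there is a map $y:N_{-i}\to S$ such that*
$$d_i(\mathbf z)\ \ge\ \max_{a\in S}\big(p_i(a)+w_i(y^{-1}(a))\big).$$

*Proof.* If $i$ never moves, let $y$ record the final positions of the others and use the stopping condition. Otherwise, let $y$ record their positions when she moves. At that moment she obtains the displayed maximum. Afterwards agents may join her, but nobody leaves her activity. ∎

### 3.2 Non-negative Preferences

**Theorem 1.** *Let $\mathcal P=\mathbb R_0^+$, $\mathcal W\in\{\mathbb R_0^+,\{0,1\}\}$ and $k=\min\{m,n\}$. Every robustly NOM mechanism has ratio at least $k$. OneShot$(A)$ is robustly NOM and $k$-approximate.*

*Proof. Lower bound.* Each agent $j<k$ values $a_j$ at $\delta>0$. Agent $k$ values $a_k$ and each agent $j<k$ at $1$. Putting everybody on $a_k$ shows that $\mathsf{opt}\ge k$.

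The first $k-1$ valuations are scalable. If the ratio is bounded, Lemma 1 gives each $j<k$ positive utility, so $j$ is on $a_j$. Agent $k$ then obtains at most $1$, and $\mathsf{SW}\le1+(k-1)\delta$. Let $\delta\to0$.

*Approximation.* Consider the $m$ quantities maximized in Lemma 2. Their sum is at least $\bar u(d_i)$, so their maximum is at least $\bar u(d_i)/m$. The maximum is also at least each of the $n$ numbers $\max_ap_i(a)$ and $w_i(j)$, $j\ne i$, which add up to $\bar u(d_i)$. Hence every agent receives at least $\bar u(d_i)/k$, while $\mathsf{opt}\le\sum_i\bar u(d_i)$.

Now fix the caps and an agent $i$ with true valuation $v_i=(p_i,w_i)$. By Lemma 2, an agent who is single-minded on $a$ always ends on $a$.

*Condition 1.* Let everybody else be single-minded on $i$'s favourite $f$. These agents only ever occupy $a_1$ and $f$, and they end on $f$. If $i$ never moves, the stopping condition gives her $\bar u(v_i)$.

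Suppose she moves to some $b\ne f$. Then $b$ is empty and worth $p_i(b)\le p_i(f)$ to her. Since $b$ is a best response, $p_i(b)=p_i(f)$ and $f$ is a best response too. But $f$ precedes $b$, a contradiction. So if she moves, she moves to $f$ and obtains $\bar u(v_i)$.

*Condition 2.* Let
$$s=\min_{y:N_{-i}\to A}\ \max_{a\in A}\big(p_i(a)+w_i(y^{-1}(a))\big),$$
and let $y^*$ attain the minimum. By Lemma 2, truth always yields at least $s$. If each $j\ne i$ is single-minded on $y^*(j)$, the others are placed according to $y^*$ whatever $i$ declares. Her utility is then at most $s$. ∎

### 3.3 Randomized Mechanisms

Randomization brings back the constant of [4, 8], now as an exact threshold.

**Theorem 2.** *Let $\mathcal P=\mathcal W=\mathbb R_0^+$ and $k=\min\{m,n\}$. The best ratio of a randomized robustly NOM mechanism is $2-1/k$, and it is attained in polynomial time.*

*Proof. Lower bound.* Each agent $j\le k$ values $a_j$ at $1$ and each of the other agents in $\{1,\dots,k\}$ at $1/k$. Her ideal utility is $2-1/k$. If exactly $c\ge1$ of these agents are on an activity, their total utility is at most $1+c(c-1)/k\le c$. Thus every assignment has welfare at most $k$. By Lemma 1, the expected welfare is at least $k(2-1/k)/\rho$. Hence $\rho\ge2-1/k$.

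*Upper bound.* Let $q=k/(2k-1)$, and let $T$ be the set of declared favourites, so that $|T|\le k$.

- If at most one declaration is non-zero, then with probability $q$ send everybody to its favourite ($a_1$ if all are zero). With probability $1-q$ send everybody to the void activity.
- Otherwise, with probability $q$ send everybody to one uniformly random activity of $T$. With probability $1-q$ send each agent to her own favourite.

In the first case every agent receives $q\,\bar u(d_i)$. In the second she receives at least
$$q\,w_i(N_{-i})+\Big(1-q+\frac qk\Big)\max_ap_i(a)=q\,\bar u(d_i).$$
The ratio is therefore at most $1/q=2-1/k$.

Condition 1 is trivial if $v_i=0$. Otherwise, $i$ obtains $\bar u(v_i)$ when all others are single-minded on her favourite. For Condition 2, take $s=q\,\bar u(v_i)$. Truth always yields at least $s$. When all others declare zero, $i$ is on the void activity with probability $1-q$ whatever she declares, so she obtains at most $s$. ∎

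### 3.4 Binary Preferences

An agent with binary preferences cannot inflate her interest in an activity. She can still inflate her weights, and this limits how many activities a mechanism can use. Let $t=\lceil\sqrt m\rceil$, so that $2\le t\le m$. An agent *approves* the activities she values at $1$.

**Theorem 3.** *Let $\mathcal P=\{0,1\}$ and $\mathcal W=\mathbb R_0^+$.*

*(i) If $n\ge m+\binom mt$, every robustly NOM mechanism has ratio at least $\sqrt m$.*

*(ii) If $n\ge3$, there is a polynomial-time robustly NOM mechanism with ratio less than $\sqrt m+1$.*

*Proof of (i).* Suppose that the ratio is $\rho<\sqrt m$. Let each agent $j\le m$ be single-minded on $a_j$. For each $t$-subset $Q$ of these agents, let a further agent give weight $\delta$ to every member of $Q$.

By Lemma 1, this agent obtains at least $t\delta/\rho>\delta$. Hence two members of $Q$ share an activity. As this holds for every $Q$, at most $t-1$ single-minded agents are on their approved activities. Thus $\mathsf{SW}\le t-1+nt\delta$, while $\mathsf{opt}\ge m$. Letting $\delta\to0$ gives $\rho\ge m/(t-1)>\sqrt m$, a contradiction. ∎

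For the upper bound, call a profile *centered at $i$* if:

- every $j\ne i$ approves exactly one activity $y(j)$;
- every $j\ne i$ gives weight $1/2$ to $i$ and $0$ to all other agents;
- $y$ takes at most $t$ values.

For $n\ge3$ the center is unique, as the weights of a third agent rule out two centers.

**Mechanism 1.** If the profile is centered at $i$, send each $j\ne i$ to $y(j)$. Add $i$ to the non-empty group for which her declared total weight is largest. Break ties in favour of the group containing the agent of smallest index.

Otherwise, let each agent who approves something vote for her favourite. Let $S$ consist of $t$ most voted activities, and let $a^*$ be a most voted one. Return whichever has higher welfare: everybody on $a^*$, or OneShot$(S)$.

*Proof of (ii). Approximation.* At a profile centered at $i$, we have $\mathsf{SW}\ge n-1+w_i(N_{-i})/t$. Since $n\ge3$ and $t\ge2$,
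$$\mathsf{opt}\le\tfrac32(n-1)+1+w_i(N_{-i})\le 2(n-1)+w_i(N_{-i})\le t\cdot\mathsf{SW}.$$

At any other profile, let $V$ be the number of voters and $W$ the sum of all weights. Putting everybody on $a^*$ gives at least $W+V/m$. By Lemma 2, OneShot$(S)$ gives at least $1$ to everybody who voted for an activity of $S$, hence at least $tV/m$ in total. Therefore
$$\mathsf{opt}\le W+V=\Big(W+\frac Vm\Big)+\frac{m-1}{t}\cdot\frac{tV}m\le\Big(1+\frac{m-1}t\Big)\mathsf{SW}.$$
Both $t$ and $1+(m-1)/t$ are less than $\sqrt m+1$.

*Condition 1.* The declarations that center a profile at $i$ respect all caps. If they all approve her favourite, she obtains $\bar u(v_i)$.

*Condition 2.* Let $v_i=(p_i,w_i)$. Choose a partition of $N_{-i}$ into at most $t$ non-empty parts that minimizes the largest $w_i$-weight of a part. Call this minimum $\tau$, and let $s=\min_ap_i(a)+\tau$. Truth yields at least $s$ in every case:

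- If the profile is centered at $i$, she joins the heaviest of at most $t$ groups.
- If it is centered at another agent, then $s=1/2$ and she obtains at least $1$.
- If everybody is on $a^*$, she obtains at least $\min_ap_i(a)+w_i(N_{-i})$.
- If OneShot$(S)$ is returned, Lemma 2 applies with $|S|=t$.

Now fix any $d_i$, and use the chosen partition as the groups of a profile centered at $i$. The part $C$ that she joins depends on $d_i$, but not on which activities the parts approve. Let $C$ approve an activity minimizing $p_i$, and let the other parts approve distinct other activities. Her utility is $\min_ap_i(a)+w_i(C)\le s$. ∎

### 3.5 Arbitrary Preferences or Weights

The next result shows that the $n^2$-approximation of [8] has no robust counterpart.

**Theorem 4.** *If $\mathcal W=\mathbb R$ or $\mathcal P=\mathbb R$, no robustly NOM mechanism has a bounded ratio, even with randomization.*

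*Proof.* If $\mathcal W=\mathbb R$, set $w_1(2)=2$ and $w_2(1)=-1$. If $\mathcal P=\mathbb R$, set instead $w_1(2)=1$ and $p_2(a)=-1/2$ for all $a\in A$. In both cases $\mathsf{opt}>0$, and $v_2$ is scalable with $\bar u(v_2)=0$.

If the ratio were bounded, Lemma 1 would make the expected utility of agent 2 non-negative. Agents 1 and 2 would then be together with probability $0$, and the welfare would be $0$, a contradiction. ∎

## 4 Weaker and Stronger Requirements

### 4.1 Caps Known to the Designer

Here the mechanism may depend on $\mathbf K$. Both NOM and the approximation guarantee are required only on $D(\mathbf K)$.

**Theorem 5.** *Let $\mathcal P=\mathcal W=\mathbb R_0^+$.*

*(i) For every $\rho<2$ there are caps $\mathbf K$ such that no mechanism is NOM and $\rho$-approximate on $D(\mathbf K)$.*

*(ii) For every $\mathbf K$, some mechanism, not necessarily polynomial-time, is NOM and $\big(2+\frac1{n-1}\big)$-approximate on $D(\mathbf K)$.*

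*Proof of (i).* Take $\mathbf K=(\lambda,1,\dots,1)$ with $\rho(\lambda+n^2)<2\lambda$. Suppose agent 1 declares $\lambda$ for both $a_1$ and agent 2. Then $\mathsf{opt}\ge2\lambda$, and the welfare is at most $\lambda+n^2$ unless both agents are on $a_1$. So this declaration always puts both on $a_1$.

By Condition 2, the same must happen when she truthfully values $a_1$ and agent 2 at $1/4$ each. If agent 2 is single-minded on $a_2$ and the rest declare zero, the welfare is $1/2$ while $\mathsf{opt}\ge1$, a contradiction. ∎

Part (ii) is proved in the appendix.

### 4.2 No Caps

Theorems 4 and 5 of [8] show that optimality and NOM can conflict when one component is binary. They cannot be strengthened to any constant inapproximability factor. Hence the losses in Theorems 1 and 3 are due to robustness.

**Theorem 6.** *Let either $\mathcal P\in\{\mathbb R,\mathbb R_0^+\}$ and $\mathcal W=\{0,1\}$, or $\mathcal P=\{0,1\}$, $\mathcal W=\mathbb R_0^+$ and $n\ge3$. For every $\varepsilon>0$ there is a $(1+\varepsilon)$-approximate NOM mechanism, not necessarily polynomial-time.*

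The proof is in the appendix.

### 4.3 Strategyproofness for Binary Preferences

The following bound matches the $m$-approximate SP mechanism of [7]. Together with Theorems 3 and 6, it separates the three incentive notions on a single domain.

**Theorem 7.** *If $\mathcal P=\{0,1\}$, $\mathcal W=\mathbb R_0^+$ and $n\ge2m$, every SP mechanism has ratio at least $m$.*

*Proof.* Let $\mathcal M$ be SP with bounded ratio. We use the following fact.

$(*)$ For fixed $\mathbf d_{-i}$, agent $i$ can ensure that she is together with any chosen agent $j$.

Indeed, she can declare a large weight $\lambda$ for $j$ and nothing else. Then $\mathsf{opt}\ge\lambda$, while assignments separating them have welfare bounded independently of $\lambda$.

Take distinct agents $s_1,\dots,s_m,x_1,\dots,x_m$, with indices modulo $m$. In the profile $\mathbf v$, agent $s_h$ is single-minded on $a_h$, and agent $x_h$ gives weight $2\delta$ to $x_{h+1}$ and weight $\delta$ to $s_h$.

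First, whenever $x_h$ declares $v_{x_h}$, she is together with $x_{h+1}$, whatever the others declare. This is because $(*)$ and SP give her utility at least $2\delta$, which she cannot obtain without $x_{h+1}$.

Next, start from $\mathbf v$ and let $x_h$ use $(*)$ to be together with $s_h$. By the previous paragraph, every other $x_g$ is still together with $x_{g+1}$. So the whole chain $x_{h+1},x_{h+2},\dots,x_h$ shares one activity, and the deviation gives $x_h$ true utility $3\delta$. By SP she obtains $3\delta$ at $\mathbf v$ as well, so she is together with both $x_{h+1}$ and $s_h$.

This holds for every $h$. Hence $\mathcal M(\mathbf v)$ puts all $2m$ agents on one activity, and $\mathsf{SW}\le1+3m\delta$. Since $\mathsf{opt}\ge m$, letting $\delta\to0$ completes the proof. ∎

## 5 Future Work

The lower bound in Theorem 3 uses a number of agents that is superpolynomial in $m$. We do not know the best ratio when $n$ is polynomial in $m$.

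Lemma 1 uses arbitrarily unequal caps. It would be interesting to determine the best ratio when caps differ by at most a given factor.

## A Appendix: Missing Proofs

### A.1 Proof of Theorem 5(ii)

Assume that $K_1$ is the largest cap. For a valuation $v=(p,w)$ of agent 1, define
$$\sigma(v)=\min_{X\subseteq N_{-1}}\max\Big\{\min_ap(a)+w(X),\ \ \max_ap(a)+w(N_{-1}\setminus X)\Big\}.$$
Each of the two terms is at most $\bar u(v)$, and their sum is at least $\bar u(v)$. Hence $\bar u(v)/2\le\sigma(v)\le\bar u(v)$. Since $X=\emptyset$ gives $\bar u(v)$, some non-empty $X$ attains the minimum.

**Lemma 3.** *Every non-negative profile has an assignment $\mathbf z$ with $d_1(\mathbf z)\ge\sigma(d_1)$ and $\mathsf{SW}(\mathbf z)\ge\mathsf{opt}/2$.*

*Proof.* As values are non-negative, some optimum $\mathbf o$ avoids the void activity. Let $e=o_1$ and
$$G_a=\{j\ne1:o_j=a\},\qquad c_a=\sum_{j\in G_a}p_j(a),\qquad \beta=\sum_{j\in G_e}w_j(1),\qquad U=\sum_{j\ne1}d_j(\mathbf o).$$
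Then $\mathsf{opt}\le\bar u(d_1)+U$. We keep every group $G_a$ intact. Consequently, the agents in $N_{-1}$ lose at most $c_a$ when $G_a$ is moved, and at most $\beta$ when $G_e$ is separated from agent 1.

Put $\gamma=\min\{\beta,c_e\}$, $c'_e=c_e-\gamma$, and $c'_a=c_a$ for $a\ne e$. Then
$$U\ge\beta+\sum_ac_a\ge2\gamma+c'(A).$$
Sort the activities by non-increasing $c'$. Let $b$ be the first, and let $O$ and $E$ be those in odd and even positions. The sorting gives $c'(O\setminus\{b\})\le c'(E)\le c'(A)/2$.

Consider two assignments. The first gathers agent 1 and the groups indexed by $O$ on $b$. The second gathers agent 1 and the groups indexed by $E$ on her favourite. In both, the remaining groups stay where they are, except that $G_e$ follows agent 1 if $c_e\le\beta$.

If $G_e$ is not among the gathered groups, it loses at most $\gamma$. If it is, it loses at most $c'_e+\gamma$. Moreover, $G_b$ loses nothing in the first assignment. So in each assignment the total loss of $N_{-1}$ is at most $\gamma+c'(A)/2\le U/2$.

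Taking $X=\bigcup_{a\in O}G_a$ in the definition of $\sigma$ shows that one of the two assignments gives agent 1 at least $\sigma(d_1)$. Its welfare is at least $\bar u(d_1)/2+U/2\ge\mathsf{opt}/2$. ∎

**Mechanism 2.** Apply the first rule that fits. Agents not mentioned go to the void activity.

(a) For some $i\ne1$, agent 1 declares $K_1$ for $a_1$ and for every agent in $N_{-1}\setminus\{i\}$, and $0$ elsewhere. All agents outside $\{1,i\}$ declare zero. Then put everybody except $i$ on $a_1$.

(b) At most one declaration is non-zero. If there is one, put everybody on its favourite.

(c) We have $\sum_{j\ne1}\bar u(d_j)\le\bar u(d_1)/(2n)$. Let $X$ be the agents of $N_{-1}$ with non-zero declarations, and let $b$ be the favourite of the first of them. Choose the better for $d_1$ of two options: $\{1\}\cup X$ on $b$, or $N\setminus X$ on the favourite of agent 1.

(d) Return an assignment given by Lemma 3.

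*Approximation.* Under (a), $\mathsf{SW}\ge(n-1)K_1$ and $\mathsf{opt}\le(n-1)K_1+nK_i\le(2n-1)K_1$. Rule (b) is optimal. Under (c), $\mathsf{SW}\ge\bar u(d_1)/2$, so the ratio is at most $2+1/n$. Under (d), it is at most $2$.

*Condition 1.* A truthful agent obtains her ideal utility when all others declare zero.

*Condition 2.* Whatever an agent $i\ne1$ declares, the others can trigger (a) and leave her with utility $0$. Truth never yields less.

For agent 1, truth yields at least $\sigma(v_1)$ under each rule. If she declares zero, she obtains $0$ against the zero profile. So let $d_1\ne0$. Take a non-empty $X$ attaining $\sigma(v_1)$, and an activity $b$ that she truly likes least. Let the agents of $X$ value $b$ at a sufficiently small $\delta>0$, with all other values of $N_{-1}$ equal to zero.

Then either (c) applies, or (a) applies with $X=\{i\}$. Her companions are therefore exactly $X$, on activity $b$, or exactly $N_{-1}\setminus X$. In both cases her true utility is at most $\sigma(v_1)$. ∎

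### A.2 Proof of Theorem 6

We may assume $\varepsilon\le1$. Let $T_j$ be the sum of the absolute values of all numbers declared by $N_{-j}$. Call $j$ *dominant* if $\bar u(d_j)>3T_j/\varepsilon$. At most one agent is dominant, because $T_j\ge\bar u(d_l)$ for $l\ne j$.

If $j$ is dominant, put her and the agents she weights positively on her favourite, and the rest on the void activity. This gives her $\bar u(d_j)$, so the ratio is at most
$$\frac{\bar u(d_j)+T_j}{\bar u(d_j)-T_j}\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\le1+\varepsilon.$$
If nobody is dominant, return an optimum.

*Condition 1.* When all others declare zero, both branches give a truthful agent her ideal utility.

*Condition 2.* Let $v_i=(p_i,w_i)$. Let $s$ be the minimum of $0$ and all numbers $p_i(a)+w_i(C)$ with $a\in A$ and $\emptyset\ne C\subseteq N_{-i}$. A truthful agent could obtain less than $s$ only by being alone on an activity of negative value. This cannot happen in an optimum. It cannot happen in the other branch either, where only the dominant agent can be alone on an activity, and her utility is positive.

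Now fix $d_i$. If $s=0$, let some $j\ne i$ become dominant by declaring a single large value. She places it on an activity if $\mathcal W=\{0,1\}$, and on a third agent if $\mathcal P=\{0,1\}$. Then $i$ is on the void activity.

If $s<0$, then $\mathcal P=\mathbb R$. Let $(a,C)$ attain $s$. Let some $j\in C$ declare a large preference for $a$ and weight $1$ for exactly the agents of $(C\cup\{i\})\setminus\{j\}$. Then $j$ is dominant and $i$ obtains $s$. ∎
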